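# Minimax Local Regret for Stochastic Online Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal time-smoothed bilevel local regret in stochastic online bilevel optimization with Bregman geometry. For horizon $T$ and window $w$, existing bounds have the form $O(T/w+V_{1,T}+H_{2,T})$, where the last two terms measure outer and inner drift. We give an algorithm that makes $B$ oracle calls per round on average and, even under linear drift, has regret
$$O\Big(\frac{T}{w^2}+\frac{T\log^2 w}{wB}\Big).$$
We prove a matching lower bound for all randomized learners. It matches the squared logarithm and also the dependence on the inner condition number $\kappa_g$, which is $\kappa_g^6$ in the noise term. Uneven sampling across rounds is necessary: a learner limited to $B$ calls in every round suffers $\Omega(T/(w^{2/3}B))$ even when the drift is $O(T/w)$. Consequently, a recently claimed single-loop rate cannot hold for growing windows.

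## 1 Introduction

Hyperparameter tuning, optimizer learning and actor–critic methods all optimize one variable through the solution of a second problem. With streaming data, round $t=1,\dots,T$ presents the problem
$$\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=f_t(\lambda,\beta_t^*(\lambda)),\qquad \beta_t^*(\lambda):=\arg\min_{\beta\in\mathbb R^{d_2}}g_t(\lambda,\beta). \tag{1}$$
Here $f_t=\mathbb E_\xi f_t(\cdot\,;\xi)$ and $g_t=\mathbb E_\zeta g_t(\cdot\,;\zeta)$ are available only through samples. Performance is measured by *bilevel local regret* (BLR), which tests stationarity against the average of the last $w$ hypergradients. This criterion descends from Hazan et al. (2017) and Aydore et al. (2019). Lin et al. (2023) used it for bilevel problems, and Bohne et al. (2024) gave its Bregman form.

Our starting point is Theorem 6 of *Bregman Geometry for Stochastic Online Bilevel Optimization*, cited as [BG]. That theorem and its predecessors leave two gaps.

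| Method | Stochastic | Calls per round | BLR bound |
|---|---|---|---|
| Lin et al. (2023) | no | grows with $t$ | $T/w+V_{1,T}+H_{2,T}$ |
| Bohne et al. (2024) | yes | $\Theta(w)$ | $T/w+V_{1,T}+H_{2,T}$ |
| [BG], as claimed (see Corollary 5.3) | yes | $O(\log w)$ | $T/w+V_{1,T}+H_{2,T}$ |
| **This paper (tight)** | yes | any $B\ge2$, on average | $T/w^2+T\log^2w/(wB)$ |

**Table 1.** Orders of regret for fixed problem constants, $w\ge2$ and $H_{2,T}=O(T)$.

**Gap 1: Drift.** The earlier bounds become linear in $T$ as soon as either drift term does. Later work treats other criteria. Nazari et al. (2025) study $w=1$ under additional variation budgets. Bohne et al. (2026) evaluate the window at the current iterate and retain drift terms. Jia et al. (2026) obtain optimal drift-free bounds for a criterion that averages the two levels separately, using exact derivatives and repeated access to past rounds.

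**Gap 2: Samples and conditioning.** To our knowledge, no lower bound relates BLR to the sample budget or to $\kappa_g$. It has therefore been unclear how many samples are needed, and whether a choice of geometry can remove $\kappa_g$, as [BG] proposes.

**Our contributions.**

1. **Regret without additive drift terms.** We remove $V_{1,T}$ entirely, and $H_{2,T}$ enters only through $\log(2+H_{2,T}/T)$ (Theorem 4). At the sample cost of Bohne et al. (2024), the rate improves to $T\log^2w/w^2$.
2. **The minimax rate.** The bound is optimal up to absolute constants, jointly in the horizon, window, budget, condition number, noise level and Bregman modulus (Corollary 5.1).
3. **A limit on single-loop methods.** Capping the calls in each round costs a polynomial factor in $w$ (Corollary 5.3).

Section 2 sets up the problem. Section 3 analyzes the outer update, and Section 4 constructs the estimator. Sections 5 and 6 state the upper and lower bounds. The main proofs are in the appendices.

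## 2 Preliminaries

### 2.1 Notation and Assumptions

Norms are Euclidean or spectral. We use the following assumptions of [BG], for all $t$ and all samples. Its bounded-objective assumption is not needed.

**Assumption A (Smoothness).** The function $f_t(\cdot\,;\xi)$ is $\ell_{f,0}$-Lipschitz and has an $\ell_{f,1}$-Lipschitz gradient. The gradient of $g_t(\cdot\,;\zeta)$ is $\ell_{g,1}$-Lipschitz. The blocks $\nabla^2_{\lambda\beta}g_t$ and $\nabla^2_{\beta\beta}g_t$ are $\ell_{g,2}$-Lipschitz.

**Assumption B (Strong convexity).** The function $g_t(\lambda,\cdot\,;\zeta)$ is $\mu_g$-strongly convex.

**Assumption C (Noise).** Sample derivatives are unbiased, and $\nabla_\beta g_t(\lambda,\beta;\zeta)$ has variance at most $\sigma_g^2$.

**Assumption D (Domain).** The set $\mathcal X\subset\mathbb R^{d_1}$ is compact and convex, with diameter at most $S$. The known function $h:\mathcal X\to\mathbb R$ is convex and lower semicontinuous.

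**Assumption E (Geometry).** Each distance generating function $\phi_t$ is continuously differentiable and $\rho$-strongly convex.

We abbreviate $\ell=\ell_{g,1}$, $\mu=\mu_g$, $\sigma=\sigma_g$ and $\kappa=\kappa_g=\ell/\mu$. We fix $\lambda^\circ\in\arg\min_{\mathcal X}h$ and put
$$G:=(1+\kappa)\ell_{f,0},\qquad \chi:=\ell_{f,1}/\ell_{f,0}+\ell_{g,2}/\mu .$$

The sequence $(f_t,g_t)$ is fixed in advance. In round $t$, the learner commits to $\lambda_t$ and then makes $N_t$ calls to that round's oracle. A call at $(\lambda,\beta,v)$ draws fresh samples and returns the sample values of $\nabla f_t$, $\nabla_\beta g_t$, $\nabla^2_{\lambda\beta}g_t\,v$ and $\nabla^2_{\beta\beta}g_t\,v$.

A learner has **budget $B$** if $\mathbb E\sum_tN_t\le BT$ on every instance. It is **capped at $B$** if $N_t\le B$ always.

### 2.2 Bregman Proximal Gradient

Let $\mathcal D_{\phi_t}$ be the Bregman divergence of $\phi_t$. For $\alpha>0$, define
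$$P_t(u,q):=\arg\min_{\lambda\in\mathcal X}\Big\{\langle q,\lambda\rangle+h(\lambda)+\tfrac1\alpha\mathcal D_{\phi_t}(\lambda,u)\Big\},\qquad \mathcal G_t(u,q):=\frac{u-P_t(u,q)}\alpha .$$
Ghadimi et al. (2016, Lemma 1 and Proposition 1) show that, for $u\in\mathcal X$ and all $q,q'$,
$$\alpha\rho\|\mathcal G_t(u,q)\|^2\le\langle q,u-P_t(u,q)\rangle+h(u)-h(P_t(u,q)), \tag{2}$$
$$\|\mathcal G_t(u,q)-\mathcal G_t(u,q')\|\le\|q-q'\|/\rho. \tag{3}$$

### 2.3 Generalized Bilevel Local Regret

We use the criterion of [BG] unchanged. Terms with a nonpositive time index are zero, and
$$BLR_w(T):=\sum_{t=1}^T\|\mathcal G_t(\lambda_t,\bar q_t)\|^2,\qquad \bar q_t:=\frac1w\sum_{i=0}^{w-1}\nabla F_{t-i}(\lambda_{t-i}).$$
The drift measures are
$$V_{1,T}:=\sum_{t<T}\sup_{\lambda\in\mathcal X}|F_{t+1}(\lambda)-F_t(\lambda)|,\qquad H_{2,T}:=\sum_{t<T}\sup_{\lambda\in\mathcal X}\|\beta^*_{t+1}(\lambda)-\beta^*_t(\lambda)\|^2.$$

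## 3 Bilevel Optimization under a Hypergradient Oracle

Given an estimate $q_t$ of $\bar q_t$, we consider two updates, both started at $\lambda_1=\lambda^\circ$:
$$\textbf{(Prox)}\quad\lambda_{t+1}=P_t(\lambda_t,q_t),\qquad\qquad \textbf{(Leader)}\quad\lambda_{t+1}\in\arg\min_{\lambda\in\mathcal X}\{\langle q_t,\lambda\rangle+h(\lambda)\}.$$
The first is the update of [BG]. The second is the classical follow-the-leader rule, applied to the linearized window.

**Theorem 1 (Outer updates).** *Suppose Assumptions A–E hold. For arbitrary vectors $q_t$, let $\mathcal E:=\sum_{t=1}^T\|q_t-\bar q_t\|^2$. Then, for every $\alpha>0$,*
$$BLR_w(T)\le\frac{8GST}{\alpha\rho w}+\frac{4\mathcal E}{\rho^2}\quad\text{under (Prox)},\qquad BLR_w(T)\le\frac{8G^2T}{\rho^2w^2}+\frac{2\mathcal E}{\rho^2}\quad\text{under (Leader)}.$$

The proof never compares values of $F_t$, which is why $V_{1,T}$ is absent. A related observation, that gradients averaged along a trajectory can be controlled without variation assumptions, underlies the gradient equilibrium of Angelopoulos et al. (2025).

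**Corollary 1.1 (Exact hypergradients).** *With one exact hypergradient per round, (Leader) has regret at most $8G^2T/(\rho w)^2$.*

## 4 Bilevel Optimization under Hypergradient Estimation

Time smoothing reduces variance, but it does not reduce persistent bias. We therefore use estimates with very small bias and let the window absorb their larger variance.

### 4.1 Stochastic Hypergradient Estimation

Starting from any $\beta_1$, we maintain a rough warm start with one call per round:
$$\beta_{t+1}=\beta_t-\ell^{-1}\nabla_\beta g_t(\lambda^\circ,\beta_t;\zeta). \tag{4}$$
Let $\Delta_\beta:=\|\beta_1-\beta_1^*(\lambda^\circ)\|^2$. The algorithm is given any $R$ with
$$R^2\ge2\kappa^2\Big(S^2+\frac{\sigma^2}{\ell^2}+\frac{\Delta_\beta+H_{2,T}}T\Big).$$
It uses $R$ only inside the logarithm in
$$N_0:=\Big\lceil8\kappa^2+\frac{4\chi^2\sigma^2}{\mu^2}+\kappa\log(1+4\chi^2R^2)\Big\rceil. \tag{5}$$
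Our basic estimator is stochastic implicit differentiation, as in Grazzi et al. (2023).

**Algorithm 1: $\mathrm{Est}_t(N)$.** Put $\eta_k=1/(\mu(k+\kappa))$. Every step uses a fresh call, for $4N$ calls in total.

1. From $\beta_t$, take $N$ stochastic gradient steps on $g_t(\lambda_t,\cdot)$ of size $1/\ell$. Then take $N$ more, of sizes $\eta_1,\dots,\eta_N$. Call the result $\omega$.
2. From $v_0=0$, for $k=1,\dots,N$, set
$$v_k=v_{k-1}-\eta_k\big[\nabla^2_{\beta\beta}g_t(\lambda_t,\omega;\zeta)v_{k-1}-\nabla_\beta f_t(\lambda_t,\omega;\xi)\big].$$
3. Return the mean of $N$ samples of $\nabla_\lambda f_t(\lambda_t,\omega;\xi)-\nabla^2_{\lambda\beta}g_t(\lambda_t,\omega;\zeta)v_N$.

Write $Z_{t,0}:=0$ and $Z_{t,j}:=\mathrm{Est}_t(2^jN_0)$ for $j\ge1$.

**Lemma 2.** *If each $\lambda_t$ is determined before round $t$, then for every $j\ge0$,*
$$\sum_{t=1}^T\mathbb E\|Z_{t,j}-\nabla F_t(\lambda_t)\|^2\le TG^22^{-j}.$$

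### 4.2 Sample Efficiency with Multilevel Time Smoothing

We combine these estimators by randomized multilevel Monte Carlo (Giles, 2008; Blanchet & Glynn, 2015). Asi et al. (2021) used this device to reduce the bias of estimated minimizers, and Hu et al. (2023) applied it to hypergradients in offline problems. We choose the levels according to the window and the budget:
$$b:=\frac B{20N_0},\quad m:=wb,\quad j_0:=\max\{0,\lfloor\log_2b\rfloor\},\quad J:=\max\{0,\lfloor\log_2m\rfloor\},\quad L:=J-j_0.$$
For $j_0<j\le J$, put $p_j:=b2^{-j}/L$. Since $b<2^{j_0+1}$, these numbers sum to at most one.

**Algorithm 2: Multilevel online bilevel optimizer.** In each round $t$:

1. Play $\lambda_t$, compute $Z_{t,j_0}$, and set $\hat g_t=Z_{t,j_0}$.
2. Select level $j\in\{j_0+1,\dots,J\}$ with probability $p_j$, and no level with the remaining probability. If $j$ is selected, add $(Z_{t,j}-Z_{t,j-1})/p_j$ to $\hat g_t$, using fresh runs.
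3. Set $q_t=\frac1w\sum_{i=0}^{w-1}\hat g_{t-i}$. Update $\lambda_t$ by (Prox) or (Leader), and update $\beta_t$ by (4).

Define the rate function
$$\Lambda(m,w):=\frac{\log^2(2+\min\{m,w\})}{1+m}.$$
It is bounded by an absolute constant. Changing $m$ by a constant factor changes it by at most a constant factor. Below, $c$ and $C$ denote positive absolute constants.

**Lemma 3.** *For $B\ge2$, Algorithm 2 makes at most $B$ expected calls in each round, and $\mathbb E\,\mathcal E\le CTG^2\Lambda(m,w)$.*

## 5 Convergence Analysis

Substituting Lemma 3 into Theorem 1 proves our main upper bound.

**Theorem 4.** *Suppose Assumptions A–E hold. Let $w\ge1$, $B\ge2$, $\alpha>0$ and $m=wB/(20N_0)$. Algorithm 2 has budget $B$, and with (Leader) it satisfies*
$$\mathbb E\,BLR_w(T)\le\frac{CTG^2}{\rho^2}\Big(\frac1{w^2}+\Lambda(m,w)\Big).$$
*With (Prox) it satisfies*
$$\mathbb E\,BLR_w(T)\le\frac{8GST}{\alpha\rho w}+\frac{CTG^2}{\rho^2}\Lambda(m,w).$$

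Since (Leader) uses neither $\alpha$ nor $\phi_t$, a single run satisfies its bound for every step size and geometry.

**Corollary 4.1 (Sample efficiency).** *Fix the problem constants. Let $w\ge2$ and $H_{2,T}=O(T)$, with no restriction on $V_{1,T}$. The expected regret is:*

- *$O(T\log^2w/w)$ for $B=2$, with either update;*
- *$O(T/w)$ for $B=2+\log^2w$, with either update;*
- *$O(T\log^2w/w^2)$ for $B=w$, with (Leader).*

## 6 Lower Bounds

Let $\mathcal C(\kappa,\sigma)$ consist of the instances satisfying Assumptions A–E with
$$\ell_{f,0}=\ell_{f,1}=\ell_{g,1}=\ell_{g,2}=1,\quad\mu=1/\kappa,\quad S=2,\quad\|\beta_1^*(\lambda^\circ)\|\le1,\quad H_{2,T}\le T.$$
Throughout this section,
$$\kappa\ge16,\quad\sigma\ge1/\kappa,\quad B\ge2,\quad T\ge2w,\quad0<\alpha\le\rho/\kappa^3,\quad m_*:=\frac{wB}{\kappa^4\sigma^2}.$$
This range of $\alpha$ contains every step size allowed by Theorem 6 of [BG].

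**Theorem 5.** *There is an absolute integer $k_0$ such that the following hold for every randomized learner. In (b) and (c), $k$ is any integer with $k_0\le k\le\min\{m_*,w\}$.*

*(a) Regardless of the number of calls, some instance in $\mathcal C(\kappa,\sigma)$ has*
$$\mathbb E\,BLR_w(T)\ge c\,\frac{T\kappa^2}{\rho^2w^2}.$$

*(b) If the learner has budget $B$, some instance in $\mathcal C(\kappa,\sigma)$ has*
$$V_{1,T}+H_{2,T}\le\frac{\kappa^3\sigma^2k^2T}{w^2B}\qquad\text{and}\qquad\mathbb E\,BLR_w(T)\ge c\,\frac{T\kappa^6\sigma^2\log^2k}{\rho^2wB}.$$

*(c) If the learner is capped at $B$, some instance in $\mathcal C(\kappa,\sigma)$ has*
$$V_{1,T}+H_{2,T}\le\frac{\kappa^3\sigma^2k^{3/2}T}{w^2B}\qquad\text{and}\qquad\mathbb E\,BLR_w(T)\ge c\,\frac{T\kappa^6\sigma^2\sqrt k}{\rho^2wB}.$$

**Corollary 5.1 (Minimax regret).** *Up to absolute constants,*
$$\inf_{\text{budget }B}\ \sup_{\mathcal C(\kappa,\sigma)}\mathbb E\,BLR_w(T)\ \asymp\ \frac{T\kappa^2}{\rho^2}\left(\frac1{w^2}+\frac{\log^2(2+\min\{m_*,w\})}{1+m_*}\right).$$

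**Corollary 5.2 (Effect of Bregman steps).** *For $\rho=\kappa^3$, the minimax regret is $O\big(T/w^2+T\sigma^2\log^2(2+w)/(wB)\big)$, uniformly in $\kappa$.*

This is a condition-number-free bound of the kind sought in [BG], but the cancellation comes from normalization. Replacing $(\phi_t,\alpha)$ by $(a\phi_t,a\alpha)$ leaves every iterate unchanged and divides BLR by $a^2$. The invariant quantity is $\rho^2BLR_w(T)$, whose optimal noise term carries $\kappa^6$ once $m_*\ge1$.

Taking $k=\lfloor w^{1/2}\rfloor$ in (b) and $k=\lfloor w^{2/3}\rfloor$ in (c) gives the following.

**Corollary 5.3 (Small drift).** *Fix $\kappa,\sigma,\rho$ and let $w\to\infty$. On instances with $V_{1,T}+H_{2,T}=O(T/w)$, the worst-case regret is $\Omega(T\log^2w/(wB))$ for learners with budget $B$. It is $\Omega(T/(w^{2/3}B))$ for learners capped at $B$.*

The algorithm of [BG] is capped at $O(\log w)$, so its stated rate $O(T/w+V_{1,T}+H_{2,T})$ cannot hold for growing $w$. Its theorem requires both $\eta=\Omega(1/\mu_g)$ and $\eta\le1/w$, which are incompatible in that regime. When $\eta\le1/w$, the quantities $C_{\mu_g}$ and $(1-\nu)^{-1}$, which its proof treats as constants, are at least of order $w$. By Corollaries 4.1 and 5.3, an average of $\Theta(\log^2w)$ calls per round is necessary and sufficient for that rate.

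## 7 Conclusion

Multilevel sampling combined with time smoothing attains the minimax bilevel local regret, with no additive drift terms.

The results concern the criterion of [BG], which averages hypergradients along the trajectory and so does not certify stationarity of each individual iterate. The lower bounds use a quadratic $h$ and assume $\sigma\ge1/\kappa$. We do not determine the optimal rate when $h=0$ or when the noise is smaller.

## A Preliminaries

Define the surrogate hypergradient
$$\widetilde\nabla f_t:=\nabla_\lambda f_t-\nabla^2_{\lambda\beta}g_t(\nabla^2_{\beta\beta}g_t)^{-1}\nabla_\beta f_t.$$
Implicit differentiation shows that $\beta_t^*$ is $\kappa$-Lipschitz and that $\nabla F_t(\lambda)=\widetilde\nabla f_t(\lambda,\beta^*_t(\lambda))$.

The three factors in the product have norms at most $\ell$, $1/\mu$ and $\ell_{f,0}$. Their Lipschitz constants are at most $\ell_{g,2}$, $\ell_{g,2}/\mu^2$ and $\ell_{f,1}$. Changing one factor at a time gives the standard bounds
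$$\|\nabla F_t(\lambda)\|\le G,\qquad\|\widetilde\nabla f_t(\lambda,\beta)-\nabla F_t(\lambda)\|\le\chi G\|\beta-\beta^*_t(\lambda)\|. \tag{6}$$

Next consider stochastic gradient descent on a function with Hessian between $\mu I$ and $\ell I$, with conditional noise variance at most $s^2$. An exact step of size $\eta\le1/\ell$ contracts the distance to the minimizer by the factor $1-\mu\eta$. The mean squared distances therefore satisfy
$$a_k\le(1-\mu\eta)^2a_{k-1}+\eta^2s^2.$$
For $\eta=1/\ell$, summing a geometric series gives
$$a_N\le e^{-2N/\kappa}a_0+s^2/(\mu\ell). \tag{7}$$
For $\eta=\eta_k$, the recursion reads $(k+\kappa)^2a_k\le(k+\kappa-1)^2a_{k-1}+s^2/\mu^2$. Hence
$$a_N\le\frac{\kappa^2a_0+Ns^2/\mu^2}{(N+\kappa)^2}. \tag{8}$$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

By (6), $\|\bar q_t-\bar q_{t-1}\|\le2G/w$. Put $q_0=\bar q_0=0$.

*(Leader).* The point $\lambda_t$ minimizes both $\langle q_{t-1},\cdot\rangle+h$ and $\mathcal D_{\phi_t}(\cdot,\lambda_t)$. Thus $\mathcal G_t(\lambda_t,q_{t-1})=0$, and (3) gives
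$$\rho\|\mathcal G_t(\lambda_t,\bar q_t)\|\le2G/w+\|\bar q_{t-1}-q_{t-1}\|.$$
Squaring and summing proves the claim.

*(Prox).* Let $u_t=\mathcal G_t(\lambda_t,q_t)=(\lambda_t-\lambda_{t+1})/\alpha$. Summation by parts gives
$$\sum_t\langle\bar q_t,\lambda_t-\lambda_{t+1}\rangle=\sum_t\langle\bar q_t-\bar q_{t-1},\lambda_t-\lambda_{T+1}\rangle\le\frac{2GST}w.$$
Sum (2), use $h(\lambda_1)\le h(\lambda_{T+1})$, and apply Young's inequality to $\alpha\langle q_t-\bar q_t,u_t\rangle$. This yields
$$\alpha\rho\sum_t\|u_t\|^2\le\frac{2GST}w+\frac{\alpha\mathcal E}{2\rho}+\frac{\alpha\rho}2\sum_t\|u_t\|^2.$$
Hence $\sum_t\|u_t\|^2\le4GST/(\alpha\rho w)+\mathcal E/\rho^2$. Finally, (3) gives $BLR_w(T)\le2\sum_t\|u_t\|^2+2\mathcal E/\rho^2$. ∎

### B.2 Proof of Lemma 2

The case $j=0$ follows from (6). Let $j\ge1$ and $N=2^jN_0$.

*Warm start.* Put $a_t=\mathbb E\|\beta_t-\beta^*_t(\lambda^\circ)\|^2$ and $d_t=\|\beta^*_{t+1}(\lambda^\circ)-\beta^*_t(\lambda^\circ)\|$. Contraction, unbiasedness and convexity of the square give
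$$a_{t+1}\le\mathbb E\big[(1-\tfrac1\kappa)\|\beta_t-\beta_t^*(\lambda^\circ)\|+d_t\big]^2+\frac{\sigma^2}{\ell^2}\le(1-\tfrac1\kappa)a_t+\kappa d_t^2+\frac{\sigma^2}{\ell^2}.$$
Summing gives $\sum_ta_t\le\kappa\Delta_\beta+\kappa^2H_{2,T}+\kappa T\sigma^2/\ell^2$. Since $\beta_t^*$ is $\kappa$-Lipschitz, the distances $r_t:=\|\beta_t-\beta_t^*(\lambda_t)\|$ satisfy
$$\sum_t\mathbb Er_t^2\le2\sum_ta_t+2T\kappa^2S^2\le TR^2. \tag{9}$$

*Inner solution.* Condition on the history before round $t$. Applying (7) and then (8), with $s=\sigma$, gives
$$\mathbb E\|\omega-\beta_t^*(\lambda_t)\|^2\le e^{-2N/\kappa}r_t^2+\frac{\sigma^2}{\mu^2N}.$$

*Linear system.* Condition also on $\omega$. Assumptions A and B give $\|v_k\|\le(1-\mu\eta_k)\|v_{k-1}\|+\eta_k\ell_{f,0}$. By induction, $\|v_k\|\le\ell_{f,0}/\mu$. Every sampled vector in steps 2 and 3 therefore has norm at most $G$.

Step 2 is stochastic gradient descent on a quadratic with minimizer $v^*=(\nabla^2_{\beta\beta}g_t)^{-1}\nabla_\beta f_t$, evaluated at $(\lambda_t,\omega)$. Since $\kappa\|v^*\|\le G/\mu$, inequality (8) gives $\mathbb E\|v_N-v^*\|^2\le G^2/(\mu^2N)$. Adding the variance of step 3,
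$$\mathbb E\|Z_{t,j}-\widetilde\nabla f_t(\lambda_t,\omega)\|^2\le\frac{G^2}N+\frac{\ell^2G^2}{\mu^2N}\le\frac{2\kappa^2G^2}N.$$

*Total error.* Combining these estimates with (6) and (9),
$$\frac1{TG^2}\sum_t\mathbb E\|Z_{t,j}-\nabla F_t(\lambda_t)\|^2\le\frac{4\kappa^2+2\chi^2\sigma^2/\mu^2}N+2\chi^2R^2e^{-2N/\kappa}.$$
By (5), the first term is at most $N_0/(2N)$. Since $N\ge N_0$, the second is at most $\frac12e^{-N/\kappa}\le\kappa/(2N)\le N_0/(2N)$. The sum is at most $2^{-j}$. ∎

### B.3 Proof of Lemma 3

*Cost.* Step 1 costs nothing if $j_0=0$, and otherwise costs $4N_02^{j_0}\le4N_0b$. Step 2 has expected cost at most $\sum_jp_j\,6N_02^j\le6N_0b$. Including (4), the total is at most $1+10N_0b=1+B/2\le B$.

*Error.* If $m<2$, then $q_t=0$ and $\mathcal E\le TG^2$, which suffices. Assume $m\ge2$. Considering $b<1$ and $b\ge1$ separately gives $L\le1+\log_2\min\{m,w\}$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Put
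$$e_{t,j}=\mathbb E_t\|Z_{t,j}-\nabla F_t(\lambda_t)\|^2,\qquad u_t=\hat g_t-\mathbb E_t\hat g_t,\qquad u'_t=\mathbb E_t\hat g_t-\nabla F_t(\lambda_t).$$
The level means telescope, so $\mathbb E_t\hat g_t=\mathbb E_tZ_{t,J}$. Lemma 2 therefore gives
$$\sum_t\mathbb E\|u_t'\|^2\le TG^22^{-J}\le2TG^2/m.$$
Steps 1 and 2 are conditionally independent, so
$$\mathbb E_t\|u_t\|^2\le e_{t,j_0}+\sum_{j=j_0+1}^J\frac{2(e_{t,j}+e_{t,j-1})}{p_j}.$$
By Lemma 2 and $2^{-j_0}\le2/b$, it follows that $\sum_t\mathbb E\|u_t\|^2\le TG^2(2+6L^2)/b$.

The $u_t$ are martingale differences, and each round belongs to at most $w$ windows. Using orthogonality for the $u_t$ and Jensen's inequality for the $u_t'$,
$$\mathbb E\,\mathcal E\le\frac2w\sum_t\mathbb E\|u_t\|^2+2\sum_t\mathbb E\|u'_t\|^2\le\frac{TG^2(8+12L^2)}m.\qquad∎$$

## C Proofs of the Lower Bounds

We draw the whole instance in advance from a finite family. A lower bound on the average regret then holds for some fixed instance.

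All instances use $\mathcal X=[-1,1]$, $h(\lambda)=\kappa^3\lambda^2/2$ and $\phi_t(\lambda)=\rho\lambda^2/2$. For $|q|\le\kappa^3$, the unconstrained proximal point is a convex combination of $\lambda$ and $-q/\kappa^3$, so it is feasible. Thus
$$|\mathcal G_t(\lambda,q)|=\frac{|\kappa^3\lambda+q|}{\rho+\alpha\kappa^3}\ge\frac{|\kappa^3\lambda+q|}{2\rho}. \tag{10}$$

### C.1 Proof of Theorem 5(a)

We use random signs, following Hazan et al. (2017). Let $g_t=\beta^2/(2\kappa)-\lambda\beta/2$ and $f_t=\varepsilon_t\beta$, with independent uniform signs $\varepsilon_t$. These instances belong to $\mathcal C(\kappa,\sigma)$, and $F_t'=\varepsilon_t\kappa/2$.

Given the past, which determines $\lambda_t$, the variance of $\bar q_t$ is $\kappa^2/(4w^2)$. By (10), each round contributes at least $\kappa^2/(16\rho^2w^2)$ in expectation. ∎

### C.2 Reduction to estimation

Divide time into *epochs* of $2w$ rounds, and divide each epoch into *blocks* of $\lceil w/k\rceil\le2w/k$ rounds. The last epoch, and the last block of each epoch, may be shorter. There are at most $2k$ blocks per epoch and at most $2kT/w$ blocks overall.

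There are at least $T/(4w)$ complete epochs. Call a round *late* if it lies in the second half of a complete epoch. At least $T/4$ rounds are late, and the window of a late round lies inside its epoch.

For a random sequence $x$, write $\|x\|_T^2=\frac1T\sum_t\mathbb Ex_t^2$. Put $K=\kappa^3/2048$.

**Lemma 6.** *Let $0<\delta\le\kappa^{-2}$, and let $\psi:\mathbb R\to[-\delta,\delta]$ be 4-Lipschitz. Each sequence $\theta_t\in[-2\delta,2\delta]$ that is constant on blocks defines an instance in $\mathcal C(\kappa,\sigma)$ with the following properties.*

1. *A call in round $t$ reveals at most a fresh sample $Y\sim\mathcal N(\theta_t,\sigma^2)$.*
2. *$V_{1,T}+H_{2,T}\le\kappa^3\delta^2kT/w$.*
3. *Put $x_t=2048\lambda_t$ and $y_t=\frac1w\sum_{s=\max\{1,t-w+1\}}^t\psi(\theta_s)$. For any distribution of $(\theta_t)$,*
$$\mathbb E\,BLR_w(T)\ge\frac{TK^2}{4\rho^2}\Big(\frac12\|x+y\|_T-\frac1{512}\|y\|_T\Big)_+^2 .$$

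*Proof.* Let $\Psi(u)=\int_0^u\psi$ and $U(u)=\kappa u/4+2K\Psi(u)$. Then $U'\in[\kappa/8,3\kappa/8]$, and $U'$ is $8K$-Lipschitz. Choose $A$ with $A'=\frac12U^{-1}$. Its second derivative $A''=1/(2U'\circ U^{-1})$ lies in $[4/(3\kappa),4/\kappa]$ and has Lipschitz constant at most $4K(8/\kappa)^3=1$.

For $\beta=(\beta^{(1)},\beta^{(2)})\in\mathbb R^2$, define
$$f_t=\frac{\beta^{(1)}-\beta^{(2)}}2,\qquad g_t(\lambda,\beta;Y)=A(\beta^{(1)})+\frac{(\beta^{(2)})^2}\kappa-\frac{(\lambda+Y)(\beta^{(1)}+\beta^{(2)})}2 .$$
Each sample of $g_t$ is $1/\kappa$-strongly convex in $\beta$. Its joint Hessian is 1-Lipschitz and has norm at most $4/\kappa+1/\sqrt2\le1$. The gradient variance is $\sigma^2/2$. Assumptions A–E and property 1 follow.

The inner solution and the hypergradient are
$$\beta_t^*(\lambda)=\big(U(\lambda+\theta_t),\ \kappa(\lambda+\theta_t)/4\big),\qquad F_t(\lambda)=K\Psi(\lambda+\theta_t),\qquad F_t'(\lambda)=K\psi(\lambda+\theta_t).$$
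The solution is $(\kappa/2)$-Lipschitz in $\lambda+\theta_t$ and vanishes when $\lambda+\theta_t=0$. Hence $\|\beta_1^*(0)\|\le\kappa\delta\le1$.

A change of $\theta_t$ adds at most $4\kappa^2\delta^2\le1$ to $H_{2,T}$, so $H_{2,T}\le T$. It adds at most $4K\delta^2$ to $V_{1,T}$. These two contributions total at most $\kappa^3\delta^2/2$, which proves property 2.

Finally, write $\kappa^3\lambda_t+\bar q_t=K(x_t+y_t+e_t)$. Since $\psi$ is 4-Lipschitz, $|e_t|$ is at most the window average of $|x_s|/512$. Window averaging does not increase $\|\cdot\|_T$, so
$$\|e\|_T\le\frac{\|x\|_T}{512}\le\frac{\|x+y\|_T+\|y\|_T}{512}.$$
The triangle inequality and (10) give property 3. ∎

### C.3 Proof of Theorem 5(b)

We construct a law for $\theta$, indexed by a scalar $\tau$, with two features. Each call carries only $O(\sigma^{-2})$ Fisher information about $\tau$. Yet the mean of $\psi(\theta)$ is $L\tau$, with $L\asymp\log k$. Perturbations at several scales are also used in [WC] to prove lower bounds for adaptive nested simulation.

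**The family.** Take $k_0=16^{16}$. Round $k$ down to $16^L$, so that $L\ge16$. This changes $\log k$ by at most a constant factor and only strengthens the drift bound. Set
$$\tau_0^2=\frac{\sigma^2}{300wB},\qquad\delta_j=4^j\tau_0\quad(1\le j\le L),\qquad\delta=\delta_L=\sqrt k\,\tau_0.$$
Since $k\le m_*$, we have $\delta\le\kappa^{-2}$. For digits $a\in\{-1,0,1\}^L$, define
$$\theta(a)=\sum_ja_j\delta_j,\qquad\psi(\theta(a))=\sum_j\big(|a_j|-\tfrac12\big)\delta_j .$$
Then $|\theta|\le4\delta/3$ and $|\psi|\le2\delta/3$.

Suppose $j$ is the largest index at which $a$ and $a'$ differ. Then
$$|\theta(a)-\theta(a')|\ge\delta_j-2\sum_{i<j}\delta_i\ge\delta_j/3,$$
while the two values of $\psi$ differ by at most $4\delta_j/3$. So $\psi$ is well defined and 4-Lipschitz on these points. Extend it by linear interpolation, and by constants beyond the extreme points. Lemma 6 applies and gives the stated drift bound.

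For $|\tau|\le\tau_0$, let the digits be independent and symmetric, with
$$\Pr\nolimits_\tau(|a_j|=1)=p_j:=\tfrac12+\tau/\delta_j\in[\tfrac14,\tfrac34].$$
Then $\mathbb E_\tau\psi(\theta)=L\tau$.

Each epoch independently draws $\tau$ from the density $\tau_0^{-1}\cos^2(\pi\tau/(2\tau_0))$ on $[-\tau_0,\tau_0]$. Each of its blocks then independently draws digits from $\Pr_\tau$. A *transcript* consists of the learner's random seed and all samples $Y$ drawn so far.

**Lemma 7.** *Fix an epoch. Let $I(\tau)$ be the Fisher information about its parameter in the transcript at its end. Then*
$$I(\tau)\le\frac{450}{\sigma^2}\,\mathbb E_\tau[\text{number of calls in the epoch}].$$

*Proof.* The score of one digit vector is
$$s(a)=\sum_js_j,\qquad s_j=\frac{|a_j|-p_j}{\delta_jp_j(1-p_j)}.$$
The law of the transcript is a finite mixture over the epoch's digits, and only the mixture weights depend on $\tau$. Its score is therefore the sum, over blocks, of the posterior means of $s(a)$.

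The learner's sampling and stopping decisions are functions of the transcript. The likelihood of the digits is thus a product of Gaussian densities, and it factors over blocks. Consequently, the term $M_i$ of block $i$ equals the posterior mean of its score at the end of that block.

Given $\tau$, the digits of block $i$ are independent of the transcript before it. So $M_i$ has conditional mean zero given that earlier transcript. The terms are orthogonal, and $I(\tau)=\sum_i\mathbb E_\tau M_i^2$.

Fix a block, with samples $Y_1,\dots,Y_N$, where $N$ is random. Put
$$W=\sum_{l\le N}\frac{Y_l-\theta}\sigma,\qquad Q=N+W^2,\qquad d_j=\frac{\delta_j}\sigma .$$
Condition on the transcript and on all digits except $a_j$. The posterior log-odds of $|a_j|=1$ equal the prior log-odds plus
$$r_j=\log\cosh\big(d_j(W+Na_jd_j)\big)-Nd_j^2/2.$$
Here $W+Na_jd_j$ is determined by the samples and the other digits. Since $0\le\log\cosh u\le u^2/2$,
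$$|r_j|\le d_j^2\big(W^2+N^2d_j^2+N/2\big).$$
If $d_j^2Q\le1$, this is at most $\frac32d_j^2Q$. The logistic function is $\frac14$-Lipschitz. In all cases, therefore, the posterior probability of $|a_j|=1$ differs from $p_j$ by at most $\min\{1,d_j^2Q\}$.

Now use $p_j(1-p_j)\ge3/16$ and the tower property:
$$|M_i|\le\frac{16}{3\sigma}\,\mathbb E_\tau\Big[\sum_j\min\{d_j^{-1},d_jQ\}\ \Big|\ \text{transcript}\Big].$$
Splitting the sum at $d_j=Q^{-1/2}$ gives two geometric series, each at most $\frac43\sqrt Q$. Since $\frac{16}3\cdot\frac83<15$, Jensen's inequality yields $\mathbb E_\tau M_i^2\le225\,\mathbb E_\tau Q/\sigma^2$.

Finally, consider the filtration generated by the earlier transcript, the block's digits, and its successive Gaussian noises. In this filtration $N$ is a stopping time, and it is integrable by the budget constraint. Wald's second identity gives $\mathbb E_\tau W^2=\mathbb E_\tau N$. Hence $\mathbb E_\tau Q=2\mathbb E_\tau N$, and summing over blocks proves the lemma. ∎

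**Estimation error.** We use the van Trees inequality (Gill & Levit, 1995). For a smooth dominated family, and a prior that vanishes at its endpoints and has Fisher information $I_0$, every estimator satisfies
$$\mathbb E(\hat\tau-\tau)^2\ge\frac1{\mathbb EI(\tau)+I_0}.$$
Our family is a finite mixture with positive polynomial weights, so the regularity conditions hold. Our prior has $I_0=\pi^2/\tau_0^2$.

Let $z_t$ be the conditional mean of $y_t$ given all epoch parameters. Then $|z_t|\le L\tau_0$ always, and $z_t=L\tau$ in late rounds. For a late round in an epoch with $n$ expected calls, take $\hat\tau=-x_t/L$. Lemma 7 gives
$$\mathbb E(x_t+z_t)^2\ge\frac{L^2}{450n/\sigma^2+\pi^2/\tau_0^2}.$$
The average of $n$ over complete epochs is at most $4wB$. The average denominator is therefore at most $(6+\pi^2)/\tau_0^2\le16/\tau_0^2$. By convexity, and because at least $T/4$ rounds are late,
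$$\|x+z\|_T\ge L\tau_0/8 .$$

Given the epoch parameters, the blocks are independent. Their weights in $y_t$ are at most $2/k$ and sum to at most one. Hence
$$\mathbb E(y_t-z_t)^2\le\frac2k\Big(\frac{2\delta}3\Big)^2\le\tau_0^2.$$
Since $L\ge16$, we obtain $\|x+y\|_T\ge L\tau_0/16$ and $\|y\|_T\le2L\tau_0$. Lemma 6 now gives
$$\mathbb E\,BLR_w(T)\ge\frac{TK^2}{4\rho^2}\Big(\frac{L\tau_0}{40}\Big)^2\ge c\,\frac{T\kappa^6\sigma^2\log^2k}{\rho^2wB}.\qquad∎$$

### C.4 Proof of Theorem 5(c)

We use the classical mixture argument for functional estimation (see Lepski et al., 1999). Let
$$\delta^2=\frac{\sigma^2\sqrt k}{4wB}\le\kappa^{-4},\qquad\psi(u)=\delta\cos(\pi u/\delta).$$
Each epoch draws an independent uniform sign $\varepsilon$. If $\varepsilon=1$, all its blocks have $\theta=0$. If $\varepsilon=-1$, its blocks have independent uniform $\theta\in\{\pm\delta\}$. In both cases $\psi(\theta)=\varepsilon\delta$. Lemma 6 gives the stated drift bound.

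A capped learner makes at most $n=\lfloor2wB/k\rfloor$ calls per block. We may give it $n$ samples from every block of the epoch in advance. Let $P_\pm$ be the laws of these samples under $\varepsilon=\pm1$.

For one block, the likelihood ratio has second moment $\cosh(n\delta^2/\sigma^2)$ under $P_+$. Since $n\delta^2/\sigma^2\le1/(2\sqrt k)$,
$$\mathbb E_{P_+}\Big(\frac{dP_-}{dP_+}\Big)^2\le\cosh^{2k}\Big(\frac1{2\sqrt k}\Big)\le e^{1/4}.$$
Thus the total variation distance between $P_+$ and $P_-$ is at most $1/2$.

The earlier transcript is independent of $\varepsilon$. Also, $(x+\delta)^2+(x-\delta)^2\ge2\delta^2$ for all $x$. Every late round therefore satisfies
$$\mathbb E(x_t+y_t)^2\ge\delta^2\int\min\{dP_+,dP_-\}\ge\delta^2/2.$$
It follows that $\|x+y\|_T\ge\delta/\sqrt8$, while $\|y\|_T\le\delta$. Lemma 6 gives $\mathbb E\,BLR_w(T)\ge TK^2\delta^2/(144\rho^2)$, as required. ∎

### C.5 Proof of Corollaries 5.1 and 5.2

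*Upper bound.* Take $\beta_1=0$ and $R^2=2\kappa^2(6+\sigma^2)$. On $\mathcal C(\kappa,\sigma)$ we have $G=\chi=1+\kappa$. Put $z=\kappa^4\sigma^2$, so that $z\ge\kappa^2$. The logarithmic term in (5) is at most $\sqrt z\log(1+Cz^2)=O(z)$. Hence $N_0\asymp z$ and $m\asymp m_*$, and Theorem 4 gives the upper bound.

*Lower bound.* Theorem 5(a) gives the first term. For the second term there are three cases.

- If $\min\{m_*,w\}\ge k_0$, apply Theorem 5(b) with $k=\lfloor\min\{m_*,w\}\rfloor$.
- If $w<k_0$, the first term dominates up to an absolute constant, because $\Lambda$ is bounded.
- If $m_*<k_0\le w$, increase $B$ until $m_*=k_0$. The learner still respects this larger budget. Theorem 5(b) then gives $cT\kappa^2/\rho^2$, which suffices because $\Lambda$ is bounded.

This proves Corollary 5.1. Corollary 5.2 follows by substituting $\rho=\kappa^3$ and using $\Lambda(m_*,w)\le\log^2(2+w)/m_*$. ∎
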